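\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\RSDP}{\mathcal{R}^{\mathrm{SDP}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\title{Inductive Bias of Deep Multi-Channel Linear Convolutional Networks:\\ When Width Matters, and by How Much}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{induced regularizer} of a network assigns to a predictor the least squared $\ell_2$ norm of weights that realize it. Jagadeesan, Razenshteyn and Gunasekar proved that for two layer linear convolutional networks on single-channel inputs, it does not depend on the number of hidden channels. We treat networks of every depth $L$, with arbitrary kernel sizes and dilations.
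(a) On single-channel inputs, the induced regularizer is independent of all hidden widths at every depth, and it is the value of a semidefinite program.
(b) On inputs with $R$ channels, the worst-case ratio between the induced regularizer at width $C\ge R$ and at infinite width is $\Theta\bigl(1+(R^{L-1}/C)^{1/L}\bigr)$, with absolute constants. The ratio equals $1$ if and only if $R=1$ or $L=2$. Already for two input channels, keeping it below any fixed number less than $2$ requires width exponential in the depth.
The lower bounds in (b) use dilated kernels. We also show that without dilation, $R$ hidden channels can fail to suffice whenever $R\ge2$ and $L\ge3$.
\end{abstract}

\section{Introduction}

Weight decay penalizes parameters, but what matters for prediction is the penalty that it places on functions. For an architecture $\Phi(\theta;\cdot)$ this penalty is the \emph{induced regularizer}, or representation cost,
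\[
\R_\Phi(f)=\inf\{\|\theta\|^2:\ \Phi(\theta;\cdot)=f\}.
\]
Linear networks are a natural place to study it, since many architectures express the same linear functions at very different costs \citep{GLSS18,DKS21}.

Adding channels to a convolutional network can only lower this cost. \citet{JRG22} showed that with one convolutional layer, one fully connected layer and one input channel, it does not lower the cost at all. They conjectured that $R$ hidden channels likewise suffice for $R$ input channels, and they listed deeper networks as an open direction. This paper asks: \textit{at an arbitrary depth, how much weight norm can be saved by adding channels?}

\subsection{Our contribution}
We consider $L-1$ circular convolutional layers followed by a fully connected layer. Each convolutional layer has its own kernel size and dilation. Our first result removes the restriction to two layers from the main theorem of \citet{JRG22}.

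\begin{theorem}[Informal]\label{thm:informal1}
On single-channel inputs, the induced regularizer of a linear convolutional network of any depth is independent of the number of channels in every hidden layer.
\end{theorem}

\paragraph{Extension to multi-channel inputs.}
Theorem~\ref{thm:informal1} is the first case of a general law. Let $\Gamma(L,R,C)$ be the worst-case ratio between the cost of a predictor at width $C$ and its cost at unbounded width, for depth $L$ and $R$ input channels.

\begin{theorem}[Informal]\label{thm:informal2}
For all $L\ge2$ and $C\ge R\ge1$, the ratio $\Gamma(L,R,C)$ is within absolute constant factors of $1+(R^{L-1}/C)^{1/L}$. It is exactly $1$ if and only if $R=1$ or $L=2$.
\end{theorem}

Thus ``one input channel'' and ``two layers'' each make the regularizer independent of the width $C\ge R$. If both assumptions are dropped, no finite width works for all kernels, and the width needed to come within a constant factor is governed by $R^{L-1}$.

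\paragraph{Proof technique.}
For Theorem~\ref{thm:informal1} we replace each layer by a scalar filter whose modulus, at every frequency, is the Frobenius norm of that layer. This avoids the optimality conditions used at depth two. For the upper bound in Theorem~\ref{thm:informal2} we compress all hidden layers at random and cancel the error exactly with $R$ further channels. For the lower bounds we use predictors that a wide network computes by a table lookup in its first two layers. A counting argument shows that a narrow network cannot perform the lookup. It must carry almost all $R$ input directions to the output, and it pays for them in every layer.

\subsection{Related Work}
The closest work is \citet{JRG22}, whose setting we follow. For deep networks with \emph{full dimensional} kernels, the layers decouple across frequencies. \citet{GLSS18} used this to obtain the $\ell_{2/L}$ penalty on Fourier coefficients for single-channel networks, and \citet{God22} extended the formula to several channels and outputs. Smaller kernels couple the frequencies, so this argument is not available. \citet{DKS21} computed representation costs for several further linear architectures, including certain sparse convolutional and residual networks. We know of no earlier result on how the cost depends on width for $L\ge3$ and general kernel sizes.

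Several of our tools are classical. The scalar and matrix Fej\'er--Riesz theorems \citep{Ros58,EJL09} supply the filters, and the lemma of \citet{JRG22} on sums of autocorrelations is a form of the scalar theorem. Random compression of matrix products is standard \citep{Sar06}. Our counting rests on the bound of \citet{War68}, in the manner of \citet{AFR85} and of the existence proof for rigid matrices \citep{Val77}. Ranks of reshaped coefficient arrays were used to study the expressivity of dilated networks by \citet{CTS18}.

\subsection{Notation}
The norm $\|\cdot\|$ is the Euclidean norm of the entries of an array, and $\|\cdot\|_{\mathrm{op}}$ is the operator norm. We write $M^*$ for the conjugate transpose, $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values, and $e_r$ for a standard basis vector. The symbol $\avg$ denotes the uniform average over a finite set, and $\Omega=\{z\in\bC:z^D=1\}$. Empty products are identities.

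\subsection{Deep multi-channel linear convolutional network}
Let $L\ge2$ and $m=L-1$. An \emph{architecture} of depth $L$ consists of an input length $D$, kernel sizes $K_1,\dots,K_m$ and dilations $d_1,\dots,d_m$. These are positive integers with $(K_l-1)d_l<D$. Ordinary convolution has $d_l=1$. Given $C_0=R$ input channels and hidden widths $C_1,\dots,C_m$, the weights are
\[
U_l[k]\in\bR^{C_l\times C_{l-1}}\quad(0\le k<K_l),\qquad V[t]\in\bR^{1\times C_m}\quad(0\le t<D).
\]
On an input $h_0[0],\dots,h_0[D-1]\in\bR^R$, the network computes
\[
h_l[t]=\sum_k U_l[k]\,h_{l-1}[(t+kd_l)\bmod D],\qquad \Phi=\sum_tV[t]\,h_m[t].
\]
Hence $\Phi=\sum_tW[t]h_0[t]$ for a linear predictor $W\in\bR^{D\times R}$ with rows $W[t]$. The model of \citet{JRG22} is the case $L=2$, $d_1=1$.\footnote{Their convolution carries a factor $D^{-1/2}$. Including it multiplies all regularizers below by $D^{(L-1)/L}$ and changes no ratio.}

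\paragraph{Fourier representation.}
Put $U_l(z)=\sum_kU_l[k]z^{kd_l}$, $V(z)=\sum_tV[t]z^t$ and $W(z)=\sum_tW[t]z^t$. The network realizes $W$ exactly when
\begin{equation}\label{eq:fourier}
W(z)=V(z)U_m(z)\cdots U_1(z)\qquad\text{for all }z\in\Omega.
\end{equation}
Parseval's identity gives $\|U_l\|^2=\avg_{z\in\Omega}\|U_l(z)\|^2$, and likewise for $V$. Every function on $\Omega$ with $V(\bar z)=\overline{V(z)}$ comes from real weights $V[t]$. All last layers constructed below have this symmetry.

\section{Induced regularizer in the function space}
For a fixed architecture, define
\[
\R_{C_1,\dots,C_m}(W)=\min\Bigl\{\|V\|^2+\sum_{l=1}^m\|U_l\|^2:\ \eqref{eq:fourier}\text{ holds}\Bigr\},
\]
with value $+\infty$ if $W$ cannot be realized. This is nonincreasing in each width. We write $\R_C$ when all hidden widths equal $C$, and $\R_\infty=\inf_C\R_C$. For $C\ge R$, identity layers show that $\R_C$ is finite.

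We will use two elementary properties. The layers can be rescaled by positive numbers with product $1$, so the AM--GM inequality gives
\begin{equation}\label{eq:product}
\R_C(W)=L\,\min\Bigl\{\Bigl(\|V\|^2\prod_{l=1}^m\|U_l\|^2\Bigr)^{1/L}:\ \eqref{eq:fourier}\text{ holds}\Bigr\}.
\end{equation}
Running two networks on disjoint sets of hidden channels gives
\begin{equation}\label{eq:parallel}
\R_{C+C'}(W+W')\le\R_C(W)+\R_{C'}(W').
\end{equation}

\section{Main technical tool: SDP formulation at every depth}
In this section $R=1$, and we write $w$ for the predictor. For $L\ge3$ the regularizer is homogeneous of degree $2/L<1$, so it is not convex. Its value at each $w$ is nevertheless given by a convex program. For real symmetric $K_l\times K_l$ matrices $Z_l$, let $f_l(z)=\sum_{j,k}Z_l[j,k]z^{(j-k)d_l}$, and define
\begin{equation}\label{eq:sdp}
\begin{aligned}
\RSDP(w)=\min_{Z_l\succeq0,\ \tau\ge0}\quad&\sum_{l=1}^m\tr Z_l+\avg_{z\in\Omega}\tau(z)\\
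\text{s.t.}\quad&\tau(z)f_1(z)\cdots f_m(z)\ge|w(z)|^2\quad\text{for all }z\in\Omega.
\end{aligned}
\end{equation}
This is a semidefinite program (SDP), by the standard encoding of geometric means \citep{BN01}. Pad the $L$ nonnegative factors with ones to a list of length $2^s$, and put them at the leaves of a binary tree. At a node $y$ with children $a,b$, require $\left(\begin{smallmatrix}a&y\\y&b\end{smallmatrix}\right)\succeq0$. Require the root to be at least $|w(z)|^{2/2^s}$.

\subsection{Tightness of the SDP Relaxation}

\begin{theorem}[SDP tightness at every depth]\label{thm:tight}
Let $R=1$. For every architecture of depth $L\ge2$, all widths $C_1,\dots,C_m\ge1$ and every $w\in\bR^D$,
\[
\R_{C_1,\dots,C_m}(w)=\RSDP(w).
\]
\end{theorem}

\paragraph{Proof sketch.}
The Gram matrices of the kernels of any network are feasible for \eqref{eq:sdp}, because the Frobenius norm is submultiplicative. Conversely, the following form of the Fej\'er--Riesz theorem turns each $Z_l$ into a single filter. Full proofs are in Appendix~\ref{app:tight}.

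\begin{lemma}\label{lem:fr}
Let $U$ be a matrix polynomial with real coefficients, $r$ columns and degree less than $K$. There is an $r\times r$ matrix polynomial $A$ with real coefficients and degree less than $K$ such that $A(z)^*A(z)=U(z)^*U(z)$ whenever $|z|=1$.
\end{lemma}

\subsection{Implications of SDP Tightness}
Write $\R$ for the common value in Theorem~\ref{thm:tight}. At depth two it is a norm \citep{JRG22}. The triangle inequality persists at all depths, even for networks with one channel per layer.

\begin{corollary}\label{cor:single}
Let $R=1$. Then $\R(w+w')\le\R(w)+\R(w')$. If every $K_l=K$ and every $d_l=1$, then
\[
\R(w)=L\min_{Z\succeq0,\ \tr Z=1}\Bigl(\avg_{z\in\Omega}\frac{|w(z)|^2}{f(z)^{L-1}}\Bigr)^{1/L},\qquad f(z)=\sum_{0\le j,k<K}Z[j,k]z^{j-k},
\]
with the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$.
\end{corollary}

\paragraph{Connection to previous work.}
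For $L=2$, Theorem~\ref{thm:tight} gives the channel independence proved by \citet{JRG22}. The formula in Corollary~\ref{cor:single} equals $L\|w\|^{2/L}$ at $K=1$. At $K=D$, H\"older's inequality reduces it to $L\avg_z|w(z)|^{2/L}$, the penalty of \citet{GLSS18}.

\section{Networks with multi-channel inputs}
For $C\ge R$, define
\[
\Gamma(L,R,C)=\sup\frac{\R_C(W)}{\R_\infty(W)},
\]
where the supremum is over all architectures of depth $L$ and all nonzero $W\in\bR^{D\times R}$. We exclude $C<R$ because networks with all $K_l=1$ then realize only predictors of rank at most $C$.

\subsection{Role of the width}

\begin{theorem}\label{thm:multi}
For all $L\ge2$ and $C\ge R\ge1$:
\begin{enumerate}
\item[(a)] $\displaystyle\Gamma(L,R,C)\le\min\Bigl\{R^{1-2/L},\ 1+\Bigl(\frac{8L\,R^{L-1}}{C}\Bigr)^{1/L}\Bigr\}$.
\item[(b)] $\displaystyle\Gamma(L,R,C)\ge\e^{-100/\sqrt L}\Bigl(\frac{R^{L-1}}{C}\Bigr)^{1/L}$.
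\item[(c)] $\Gamma(L,R,C)=1$ if and only if $R=1$ or $L=2$.
\end{enumerate}
\end{theorem}

The three parts are proved in Appendices~\ref{app:upper}, \ref{app:lower} and~\ref{app:strict}. We have not optimized the constants. At $L=2$, part (a) is the statement conjectured by \citet{JRG22}. That case is a short consequence of the classical matrix Fej\'er--Riesz theorem, and the contribution of Theorem~\ref{thm:multi} lies in $L\ge3$.

\begin{corollary}\label{cor:multi}
Uniformly in $L\ge2$ and $C\ge R\ge1$,
\[
\Gamma(L,R,C)=\Theta\bigl(1+(R^{L-1}/C)^{1/L}\bigr).
\]
For fixed $C\ge R$, we have $\Gamma(L,R,C)\to R$ as $L\to\infty$. Moreover, $\Gamma(L,R,C)\le\gamma$ implies $C\ge R^{-1}\e^{-100\sqrt L}(R/\gamma)^L$.
\end{corollary}
\begin{proof}
The first claim holds because $\Gamma\ge1$, $(8L)^{1/L}\le4$ and $\e^{-100/\sqrt L}\ge\e^{-71}$. For the second, both $R^{1-2/L}$ and the bound in (b) tend to $R$. The third is a rearrangement of (b).
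\end{proof}

\subsection{Networks without dilation}
The networks behind (b) and (c) have two dilated layers followed by layers of kernel size one. Equivalently, they filter the columns and then the rows of a two dimensional image. Dilation is not the only cause of the dependence on width: the deep analogue of the conjecture of \citet{JRG22} also fails for ordinary convolutions.

\begin{proposition}\label{prop:undilated}
Fix $R\ge2$, $L\ge3$ and $K_1\ge2$. Let all $d_l=1$ and $K_2=\dots=K_m=K$. For every sufficiently large $K$, there are $D$ and $W\in\bR^{D\times R}$ with $\R_{R+1}(W)<\R_R(W)$.
\end{proposition}

The proof is in Appendix~\ref{app:undilated}.

\section{Discussion}
With a single input channel, width has no effect on the induced regularizer at any depth. With several input channels, its worst-case effect is determined up to absolute constants by $(R^{L-1}/C)^{1/L}$.

Two quantitative questions remain. For $R\ge2$, $L\ge3$ and $C\to\infty$, we show that $\Gamma-1$ is positive and tends to zero, but we do not find its rate. For networks without dilation, we do not know whether some width depending only on $R$ gives exact equality. Our results concern minimum-norm weights, and make no claim about whether gradient descent finds them.

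\appendix

\section{Proof of Theorem~\ref{thm:tight}: SDP tightness}\label{app:tight}

\begin{fact}[Matrix Fej\'er--Riesz theorem; see \citealp{EJL09}]
Let $S(z)=\sum_{|j|<K}S_jz^j$ be an $r\times r$ Laurent polynomial that is positive definite on the unit circle. Then $S=A^*A$ on the circle, for an $r\times r$ polynomial $A$ of degree less than $K$ whose determinant has no zero in the open unit disc. Such an $A$ is unique up to a constant unitary factor on the left.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:fr}]
For $\eta>0$, let $A_\eta$ be the factor of $S=U^*U+\eta I$ for which $A_\eta(0)$ is positive definite. It exists and is unique by the polar decomposition. Since $S$ has real coefficients, $\overline{A_\eta(\bar z)}$ is another such factor. Hence $A_\eta$ has real coefficients. The squares of these coefficients sum to $\|U\|^2+r\eta$, so a subsequence converges as $\eta\to0$. Its limit is the required $A$.
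\end{proof}

List the entries of a layer $U_l$ in one column and apply Lemma~\ref{lem:fr} with $r=1$, in the variable $z^{d_l}$. This gives a real scalar filter $u_l$, with the same kernel size and dilation, such that
\begin{equation}\label{eq:scalar}
|u_l(z)|=\|U_l(z)\|\quad(|z|=1),\qquad\text{and hence}\qquad\|u_l\|=\|U_l\|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Given a network realizing $w$, put $Z_l[j,k]=\tr(U_l[j]^\top U_l[k])$ and $\tau(z)=\|V(z)\|^2$. Then $Z_l\succeq0$, $\tr Z_l=\|U_l\|^2$ and $f_l(z)=\|U_l(z)\|^2$. By \eqref{eq:fourier} and submultiplicativity, this point is feasible for \eqref{eq:sdp}. Its objective value is the cost of the network. Thus $\RSDP(w)\le\R_{C_1,\dots,C_m}(w)\le\R_1(w)$.

Conversely, take a feasible point of \eqref{eq:sdp}. Each $Z_l$ is the Gram matrix of $K_l$ real vectors. Applying \eqref{eq:scalar} to the layer with these vectors as coefficients gives a real filter $u_l$ with $|u_l|^2=f_l$ and $\|u_l\|^2=\tr Z_l$. Let $v(z)=w(z)/\prod_lu_l(z)$ where the denominator is nonzero, and $v(z)=0$ elsewhere. At the latter points, feasibility forces $w(z)=0$. So $(u_1,\dots,u_m,v)$ realizes $w$, and $|v(z)|^2\le\tau(z)$ on $\Omega$. Hence $\R_1(w)\le\RSDP(w)$.
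\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
The triangle inequality follows from \eqref{eq:parallel} and $\R_2=\R_1$. If all layers have the same shape, replace every $Z_l$ in \eqref{eq:sdp} by the average of the $Z_l$. This preserves the objective and, by AM--GM, the constraints. Write the average as $aZ$ with $\tr Z=1$, and put $J=\avg_z|w(z)|^2/f(z)^m$. The best $\tau$ gives the objective $ma+a^{-m}J$, whose infimum over $a>0$ is $LJ^{1/L}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}(a): upper bounds}\label{app:upper}
Fix a network $(U_1,\dots,U_m,V)$ of any widths that realizes $W$. Let $c$ be its cost and let $\pi=\|V\|^2\prod_l\|U_l\|^2$, so that $L\pi^{1/L}\le c$. Let $u_l$ be the filters from \eqref{eq:scalar}. It suffices to bound $\R_C(W)$ by $c$ times each of the two expressions in (a).

\subsection{Reducing to width $R$}
By Lemma~\ref{lem:fr} there is a real $R\times R$ layer $A$, with the kernel size and dilation of $U_1$, such that $A^*A=U_1^*U_1$ on $\Omega$. In particular $\|A\|=\|U_1\|$. Let $\Theta(z)=U_1(z)A(z)^+$, where $+$ denotes the pseudoinverse. Since $\|A(z)x\|=\|U_1(z)x\|$ for all $x$, we have $U_1(z)=\Theta(z)A(z)$ and $\|\Theta(z)\|_{\mathrm{op}}\le1$. Define
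\[
V'(z)=\frac{V(z)U_m(z)\cdots U_2(z)\Theta(z)}{u_m(z)\cdots u_2(z)}.
\]
If the denominator vanishes, then some $U_l(z)=0$, so $W(z)=0$, and we set $V'(z)=0$. By \eqref{eq:scalar}, $\|V'(z)\|\le\|V(z)\|$.

The network $(A,u_2I_R,\dots,u_mI_R,V')$ has width $R$ and realizes $W$. The product of its squared layer norms is at most $R^{L-2}\pi$. By \eqref{eq:product},
\begin{equation}\label{eq:first}
\R_C(W)\le\R_R(W)\le R^{1-2/L}c.
\end{equation}
This also shows that $\R_\infty(W)>0$ for $W\ne0$, so $\Gamma$ is well defined.

\subsection{Random compression with exact correction}
If $C\le4LR$, then $R^{L-2}\le4LR^{L-1}/C$, and the second bound follows from \eqref{eq:first}. So assume $C>4LR$ and put $s=C-R$. Then $s\ge C/2>2L$.

\paragraph{Step 1. Compression.}
Let $S_l\in\bR^{s\times C_l}$, $1\le l\le m$, be independent matrices with independent $N(0,1/s)$ entries. The network
\[
\bigl(S_1U_1,\ S_2U_2S_1^\top,\ \dots,\ S_mU_mS_{m-1}^\top,\ VS_m^\top\bigr)
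\]
has width $s$ and expected cost $c$. With $N_l=S_l^\top S_l-I$, its predictor is
\[
W'=V(I+N_m)U_m\cdots(I+N_1)U_1.
\]
Each $N_l$ has mean zero, and $\E\,N_l[a,b]N_l[a',b']=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/s$. By Cauchy--Schwarz, $\E|xN_ly|^2\le(2/s)\|x\|^2\|y\|^2$ for a fixed complex row $x$ and column $y$. Summing over rows and columns gives $\E\|XN_lY\|^2\le(2/s)\|X\|^2\|Y\|^2$ for fixed complex matrices $X,Y$.

Expand $W'(z)-W(z)$ over the nonempty sets $T$ of layers at which $N_l$ is chosen instead of $I$. Terms with different $T$ are orthogonal in expectation. Applying the last inequality once for each $l\in T$, and summing over $T$, we get
\begin{equation}\label{eq:variance}
\E\|W'(z)-W(z)\|^2\le\kappa\,\|V(z)\|^2\prod_l\|U_l(z)\|^2,\qquad\kappa=(1+2/s)^m-1.
\end{equation}
Since $2m/s\le1$, we have $\kappa\le\e^{2m/s}-1\le4m/s\le8L/C$.

\paragraph{Step 2. Correction.}
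Let $V''(z)=(W(z)-W'(z))/\prod_{l=1}^mu_l(z)$. Where the denominator vanishes, $W(z)=W'(z)=0$, and we set $V''(z)=0$. The network $(u_1I_R,\dots,u_mI_R,V'')$ has width $R$ and realizes $W-W'$. By \eqref{eq:scalar} and \eqref{eq:variance}, $\E\|V''\|^2\le\kappa\|V\|^2$. So \eqref{eq:product} and Jensen's inequality give
\[
\E\,\R_R(W-W')\le L(R^m\kappa\pi)^{1/L}\le(\kappa R^{L-1})^{1/L}c.
\]
Finally, by \eqref{eq:parallel},
\[
\R_C(W)\le\E\,\R_s(W')+\E\,\R_R(W-W')\le\Bigl(1+\bigl(8LR^{L-1}/C\bigr)^{1/L}\Bigr)c.
\]
This proves (a).\qed

\section{Proof of Theorem~\ref{thm:multi}(b): lower bound}\label{app:lower}
For $L=2$ the claimed bound is less than $1$, so we assume $L\ge3$ from now on.

\subsection{Reducing to tables}
A \emph{table} is a family $w=(w_{ij})_{1\le i,j\le n}$ of row vectors in $\bC^R$. A \emph{factorization of width $C$} is a representation
\begin{equation}\label{eq:table}
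w_{ij}=v_{ij}\,U_m\cdots U_3\,B_jA_i\qquad\text{for all }i,j,
\end{equation}
with $A_i\in\bC^{C\times R}$, $B_j\in\bC^{C\times C}$, $U_l\in\bR^{C\times C}$ and $v_{ij}\in\bC^{1\times C}$. Smaller matrices may be padded with zeros. The \emph{value} of the factorization is
\[
\bigl(\avg_i\|A_i\|^2\bigr)\bigl(\avg_j\|B_j\|^2\bigr)\Bigl(\prod_{l=3}^m\|U_l\|^2\Bigr)\bigl(\avg_{i,j}\|v_{ij}\|^2\bigr).
\]
Let $\Pi_C(w)$ be the infimum of these values.

\begin{lemma}\label{lem:table}
For every table $w$ there are an architecture of depth $L$, a real predictor $W$ and a constant $\lambda>0$ such that $\R_C(W)=\lambda\,\Pi_C(w)^{1/L}$ for all $C$.
\end{lemma}
\begin{proof}
Let $D_1=2n+1$, $D_2=2n+3$ and $D=D_1D_2$. Take $(K_1,d_1)=(D_1,D_2)$, $(K_2,d_2)=(D_2,D_1)$, and $K_l=d_l=1$ for $l\ge3$. On $\Omega$, the first layer is an arbitrary conjugate-symmetric function of the $D_1$-th root of unity $z^{D_2}$. The second is an arbitrary conjugate-symmetric function of the $D_2$-th root of unity $z^{D_1}$. The remaining convolutional layers are constant real matrices.

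Let $\omega_1,\omega_2$ be primitive roots of unity of orders $D_1,D_2$. These orders are coprime, so there is a unique $z_{ij}\in\Omega$ with $z_{ij}^{D_2}=\omega_1^i$ and $z_{ij}^{D_1}=\omega_2^j$. The $2n^2$ points $z_{ij},\bar z_{ij}$ are distinct. Set $W(z_{ij})=w_{ij}$, $W(\bar z_{ij})=\overline{w_{ij}}$, and $W=0$ on the rest of $\Omega$.

A network realizing $W$ yields \eqref{eq:table} with $A_i=U_1(z_{ij})$, $B_j=U_2(z_{ij})$ and $v_{ij}=V(z_{ij})$. By Parseval's identity,
\[
\|U_1\|^2\ge\frac{2n}{D_1}\avg_i\|A_i\|^2,\qquad\|U_2\|^2\ge\frac{2n}{D_2}\avg_j\|B_j\|^2,\qquad\|V\|^2\ge\frac{2n^2}{D}\avg_{i,j}\|v_{ij}\|^2.
\]
Conversely, any factorization extends to a network realizing $W$, by conjugate symmetry and by zero elsewhere. All three inequalities are then equalities. Now apply \eqref{eq:product}.
\end{proof}

\subsection{A point far from a polynomial image}

\begin{fact}[\citealp{War68}]
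Let $g_1,\dots,g_M$ be real polynomials of degree at most $d$ in $p\le M$ variables. At the points where none of them vanishes, they take at most $(4\e dM/p)^p$ different sign vectors.
\end{fact}

The same bound holds for the number of different sets $\{k:g_k(x)>0\}$ as $x$ ranges over all of $\bR^p$. To see this, choose one point for each such set, and subtract a sufficiently small positive constant from every $g_k$.

\begin{lemma}\label{lem:far}
Let $0<\theta<1$ and $1\le p\le(1-\theta)N$. For every polynomial map $g:\bR^p\to\bR^N$ of degree at most $3$, there is $y\in[0,1]^N$ such that $\|y-g(x)\|_1\ge300^{-1/\theta}N$ for all $x\in\bR^p$.
\end{lemma}
\begin{proof}
Let $Q=\lfloor300^{1/\theta}\rfloor$, so that $Q\ge299^{1/\theta}$. Divide $[0,1]^N$ into closed cubes of side $1/Q$. Let $\tilde g(x)$ be $g(x)$ with each coordinate clipped to $[0,1]$. Clipping does not increase the $\ell_1$ distance to any point of $[0,1]^N$.

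Knowing which of the $NQ$ polynomials $g_k-j/Q$, $1\le j\le Q$, are positive at $x$ determines a cube containing $\tilde g(x)$. So the image of $\tilde g$ is covered by at most
\[
(12\e NQ/p)^p\le(12\e)^NQ^{(1-\theta)N}
\]
cubes. Here we used that $(12\e N/p)^p$ increases with $p$ for $p\le N$.

A point within $\ell_1$ distance $N/Q$ of a cube is within $3N/(2Q)$ of its center. Such points fill a volume of at most $(3N/Q)^N/N!\le(3\e/Q)^N$. Over all the cubes in the cover, the volume is at most $(36\e^2Q^{-\theta})^N$. This is less than $1$, since $36\e^2<299$. Any remaining point $y\in[0,1]^N$ has the required property.
\end{proof}

\subsection{Separating narrow and wide networks}
Put
\[
\theta=\frac1{8\sqrt L},\qquad a=\lfloor2\theta R\rfloor,\qquad b=\lfloor(1-4\theta)R\rfloor,\qquad n=\lceil2C/\theta\rceil,\qquad\eta=300^{-1/\theta}.
\]

\paragraph{Step 1. Choosing the table.}
Call a table $s$ \emph{simple} if
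\[
s_{ij}=\alpha_{ij}F_jA_i+\beta_{ij}G_i
\]
for some $\alpha_{ij}\in\bC^{1\times b}$, $F_j\in\bC^{b\times C}$, $A_i\in\bC^{C\times R}$, $\beta_{ij}\in\bC^{1\times a}$ and $G_i\in\bC^{a\times R}$. Tables form a real vector space of dimension $N=2n^2R$. The simple tables are the image of a polynomial map of degree at most $3$ in
\[
p=2n^2(a+b)+2n(bC+CR+aR)
\]
real variables. Since $a+b\le(1-2\theta)R$ and $R\le C$, we have $p/N\le1-2\theta+2C/n\le1-\theta$.

Apply Lemma~\ref{lem:far}, and use $\|\cdot\|_1\le\sqrt{2R}\,\|\cdot\|$ on $\bR^{2R}$. We obtain a table $w$, with all real and imaginary parts in $[0,1]$, such that
\begin{equation}\label{eq:rigid}
\avg_{i,j}\|w_{ij}-s_{ij}\|\ge\sqrt{2R}\,\eta\qquad\text{for every simple table }s.
\end{equation}
In particular $w\ne0$.

\paragraph{Step 2. A wide factorization.}
Let $A_i$ have the rows $w_{i1},\dots,w_{in}$. Let $B_j=e_j^\top$, and let all later factors be the scalar $1$. This gives
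\begin{equation}\label{eq:wide}
\Pi_n(w)\le2nR\le6CR/\theta.
\end{equation}

\paragraph{Step 3. Every narrow factorization.}
Take a factorization \eqref{eq:table} of width $C$ and value $\Pi$. The matrix $T_j=U_m\cdots U_3B_j$ is a product of $L-2$ factors. The inequality of \citet{Hor50} states that $\prod_{k\le r}\sigma_k(XY)\le\prod_{k\le r}\sigma_k(X)\sigma_k(Y)$. Also, by AM--GM,
\[
\sigma_r(X)\le\Bigl(\prod_{k\le r}\sigma_k(X)\Bigr)^{1/r}\le\frac{\|X\|}{\sqrt r}.
\]
Truncating singular value decompositions therefore gives $T_j=T_j'+T_j''$ and $A_i=A_i'+A_i''$, where $\operatorname{rank}T_j'\le b$, $\operatorname{rank}A_i'\le a$, and
\[
\|T_j''\|_{\mathrm{op}}\le\frac{\|B_j\|\prod_{l\ge3}\|U_l\|}{(b+1)^{(L-2)/2}},\qquad\|A_i''\|_{\mathrm{op}}\le\frac{\|A_i\|}{\sqrt{a+1}}.
\]
Now write
\[
w_{ij}=\bigl(v_{ij}T_j'A_i+v_{ij}T_j''A_i'\bigr)+v_{ij}T_j''A_i''.
\]
The bracket is a simple table: take $F_j$ and $G_i$ whose rows span the row spaces of $T_j'$ and $A_i'$. So \eqref{eq:rigid} and Cauchy--Schwarz give
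\[
2R\eta^2\le\bigl(\avg_{i,j}\|v_{ij}\|^2\bigr)\bigl(\avg_j\|T_j''\|_{\mathrm{op}}^2\bigr)\bigl(\avg_i\|A_i''\|_{\mathrm{op}}^2\bigr)\le\frac{\Pi}{(a+1)(b+1)^{L-2}}.
\]
Hence $\Pi_C(w)\ge4\theta\eta^2(1-4\theta)^{L-2}R^L$. By Lemma~\ref{lem:table} and \eqref{eq:wide},
\[
\Gamma(L,R,C)^L\ge\frac{\Pi_C(w)}{\Pi_n(w)}\ge\frac{2\theta^2}{3}\,\eta^2\,(1-4\theta)^{L-2}\,\frac{R^{L-1}}{C}.
\]
For $L\ge3$ we have
\[
\frac{2\theta^2}3=\frac1{96L}\ge\e^{-4\sqrt L},\qquad\eta^2=300^{-16\sqrt L}\ge\e^{-92\sqrt L},\qquad(1-4\theta)^{L-2}\ge\e^{-\sqrt L}.
\]
Multiplying these estimates and taking $L$-th roots proves (b).\qed

\section{Remaining proofs: failure of exact independence}\label{app:strict}
Both remaining arguments add a weak signal, of size $\eps$, to a predictor that reads only the first input channel. All $O(\cdot)$ terms refer to a sequence $\eps\to0$ with every other parameter fixed.

\subsection{Products of nearly minimal cost}

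\begin{lemma}\label{lem:near}
Let $L\ge3$ and let $q$ be a fixed row vector. Suppose that complex matrices $M_1,\dots,M_L$ satisfy $M_L\cdots M_1=(1,\ \eps q)$. Write $M_1=(x\ \ Y)$ with first column $x$, and put
\[
B=M_2,\qquad P=I-\frac{xx^*}{\|x\|^2},\qquad\Delta=\sum_l\|M_l\|^2-L.
\]
Then $\Delta\ge\|Y\|^2+\|BP\|^2$. If $\Delta=O(\eps)$, then $\|x\|$ and $\|Bx\|$ are $1+O(\sqrt\eps)$, and
\begin{gather}
B=Bxx^*+O(\sqrt\eps),\qquad B^*B=xx^*+O(\sqrt\eps),\label{eq:near1}\\
x^*Y=O(\eps),\qquad BY=O(\eps),\qquad x^*B^*BY=\eps q+O(\eps^{3/2}).\label{eq:near2}
\end{gather}
\end{lemma}
\begin{proof}
Let $p=Bx$ and $g=M_L\cdots M_3$. Since $gp=1$, we can write $g=p^*/\|p\|^2+g'$ with $g'p=0$ and $\|g\|^2=\|p\|^{-2}+\|g'\|^2$. Put $\nu=2/(L-2)$. By AM--GM, $\sum_{l\ge3}\|M_l\|^2\ge(L-2)\|g\|^\nu$. Also $\|B\|^2=\|p\|^2/\|x\|^2+\|BP\|^2$. Hence
\begin{align*}
\Delta\ge{}&\Bigl[\|x\|^2+\frac{\|p\|^2}{\|x\|^2}+(L-2)\|p\|^{-\nu}-L\Bigr]\\
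&+(L-2)\bigl[\|g\|^\nu-\|p\|^{-\nu}\bigr]+\|Y\|^2+\|BP\|^2.
\end{align*}
The first bracket involves $L$ positive numbers $t$ with product $1$, so it equals $\sum(t-1-\ln t)\ge0$. The second bracket is also nonnegative. This proves the first claim.

If $\Delta=O(\eps)$, then all four terms are $O(\eps)$. The first shows that each $t$ is $1+O(\sqrt\eps)$, and so are $\|x\|$ and $\|p\|$. The other three then show that $g'$, $Y$ and $BP$ are $O(\sqrt\eps)$. The identity $B=px^*/\|x\|^2+BP$ gives \eqref{eq:near1}. With $\rho=x^*Y/\|x\|^2$, it also gives $BY=p\rho+O(\eps)$. Thus $\eps q=gBY=\rho+O(\eps)$, so $\rho$ and $BY$ are $O(\eps)$. Finally, $\eps q=p^*BY/\|p\|^2+g'BY=p^*BY+O(\eps^{3/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}(c)}
If $R=1$ or $L=2$, then $\Gamma=1$ by (a). So let $R\ge2$ and $L\ge3$. Take $n=C+1$ and the table
\[
w_{ij}=(1,\ \eps\delta_{ij},\ 0,\dots,0).
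\]
In $\bR^{n+1}$, with basis $e_0,\dots,e_n$, let $A_i$ have the columns $e_0,\sqrt\eps\,e_i,0,\dots,0$. Let $B_j=(e_0+\sqrt\eps\,e_j)^\top$, and let the later factors be $1$. This shows that $\Pi_{n+1}(w)\le(1+\eps)^2<1+3\eps$ for $0<\eps<1$. By Lemma~\ref{lem:table}, it suffices to prove that $\Pi_C(w)\ge1+3\eps$ for small $\eps$.

Suppose instead that, along a sequence $\eps\to0$, there are factorizations of width $C$ with value below $1+3\eps$. Rescale each so that the $L$ factors in its value are equal. Their sum is then at most $L+3\eps$. Apply Lemma~\ref{lem:near} to each product \eqref{eq:table}. The resulting numbers $\Delta_{ij}$ are nonnegative and have average at most $3\eps$, so each is $O(\eps)$.

Let $x_i,y_i$ be the first two columns of $A_i$. By \eqref{eq:near1}, both $x_ix_i^*$ and $x_1x_1^*$ equal $B_1^*B_1+O(\sqrt\eps)$. Multiplying their difference on the left by $x_i^*$ gives $x_i^*=c_ix_1^*+O(\sqrt\eps)$, where $c_i=x_i^*x_1$. Since $B_j$ is bounded and $B_jy_i=O(\eps)$, equation \eqref{eq:near2} becomes
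\[
\delta_{ij}=\bigl(x_1^*B_j^*B_j\bigr)\bigl(c_iy_i/\eps\bigr)+O(\sqrt\eps).
\]
The first factor is a row in $\bC^C$ depending only on $j$, and the second is a column depending only on $i$. So the identity matrix of size $C+1$ is a limit of matrices of rank at most $C$, which is impossible.\qed

\subsection{Proof of Proposition~\ref{prop:undilated}}\label{app:undilated}
Put $k_1=K_1-1\ge1$, $k=K-1\ge k_1$, $M=R-1$ and $D=10(k+k_1)$. Every Laurent polynomial in Steps 1 and 2 has exponents of modulus less than $D/2$. It is therefore determined by its values on $\Omega$, and Parseval's identity applies to it. With $j_r=\lfloor rk/R\rfloor$, define
\[
q(z)=(z^{-k}+z^{k+k_1})\,e_1^\top+\sum_{r=2}^Mz^{j_r}e_r^\top\in\bC^{1\times M},\qquad W_\eps=(1,\ \eps q).
\]

\paragraph{Step 1. A network of width $R+1$.}
Let $T$ be the $R\times M$ matrix obtained by appending the row $z^{k_1}e_1^\top$ to $I_M$. Define rows of length $R$ by $b=\sum_{r=2}^Mz^{j_r}e_r^\top+z^ke_R^\top$ and $b'=e_1^\top$. Then $(b+z^{-k}b')T=q$. Take
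\[
U_1=\begin{pmatrix}1&0\\0&\sqrt\eps\,T\end{pmatrix},\qquad
U_2=\begin{pmatrix}1/\sqrt2&\sqrt{2\eps}\,b\\z^k/\sqrt2&\sqrt{2\eps}\,b'\end{pmatrix}.
\]
If $L=3$, let $V=(1,z^{-k})/\sqrt2$. If $L\ge4$, let $U_3=(z^k,1)/\sqrt2$, let the later $U_l$ equal $1$, and let $V=z^{-k}$. This network realizes $W_\eps$. It has $\|U_1\|^2=1+R\eps$ and $\|U_2\|^2=1+2R\eps$, and its other layers have norm $1$. Hence
\[
\R_{R+1}(W_\eps)\le L+3R\eps.
\]

\paragraph{Step 2. What width $R$ would imply.}
Fix $k$, and suppose that $\R_R(W_\eps)\le L+3R\eps$ along a sequence $\eps\to0$. Write the first two layers of a minimizing network as $(x_\eps\ \ Y_\eps)$ and $B_\eps$. Apply Lemma~\ref{lem:near} at each $z\in\Omega$, and let $P_\eps(z)$ be the projection defined there. The numbers $\Delta(z)\ge0$ have average at most $3R\eps$, so each is $O(\eps)$. Along a subsequence, the following Laurent polynomials therefore converge:
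\begin{gather*}
x_\eps\to x,\qquad B_\eps\to B,\qquad Y_\eps/\sqrt\eps\to t,\qquad B_\eps Y_\eps/\eps\to G,\\
x_\eps^*Y_\eps/\eps\to\rho,\qquad(B_\eps^*B_\eps-x_\eps x_\eps^*)/\sqrt\eps\to H.
\end{gather*}
The exponents of $x$ and $t$ lie in $[0,k_1]$, those of $B$ in $[0,k]$, and those of $G$ in $[0,k+k_1]$. The exponents of $\rho$ lie in $[-k_1,k_1]$, and those of $H$ in $[-k,k]$. By the lemma,
\[
x^*x=1,\qquad B=Bxx^*,\qquad x^*t=0,\qquad q=x^*B^*G.
\]
It follows that $xq=B^*G$, which has no exponent above $k+k_1$. The first entry of $q$ has top exponent $k+k_1$. So $x$ is a constant unit vector in $\bR^R$.

Let $P=I-xx^*$ and $\beta=x^*HP$, and note that $t=Pt$. Divide the identity
\[
x_\eps^*B_\eps^*B_\eps Y_\eps=x_\eps^*(B_\eps^*B_\eps-x_\eps x_\eps^*)Y_\eps+(x_\eps^*x_\eps)\,x_\eps^*Y_\eps
\]
by $\eps$ and pass to the limit. This gives $q=\beta t+\rho$. On $\Omega$ we also have $\beta=\lim(B_\eps x_\eps)^*B_\eps P_\eps/\sqrt\eps$, because $x_\eps^*P_\eps=0$. Averaging the first claim of Lemma~\ref{lem:near} over $\Omega$ then gives $\|\beta\|^2+\|t\|^2\le3R$.

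Express $t$ and $\beta$ in an orthonormal basis of $x^\perp$, which has dimension $M$. We have obtained an $M\times M$ polynomial $t$ of degree at most $k_1$, and a row $\beta$ with exponents in $[-k,k]$, such that
\begin{equation}\label{eq:division}
\|\beta\|^2+\|t\|^2\le3R,\qquad\text{and all exponents of }q-\beta t\text{ lie in }[-k_1,k_1].
\end{equation}

\paragraph{Step 3. A contradiction for large $k$.}
Suppose that such $\beta$ and $t$ exist for infinitely many $k$. Pass to a subsequence along which $t$ converges to a polynomial $t_\infty$ and, weakly in $L^2$ of the unit circle,
\[
z^k\beta\rightharpoonup\beta_1,\qquad z^{-k-k_1}\beta\rightharpoonup\beta_1',\qquad z^{-j_r}\beta\rightharpoonup\beta_r\quad(2\le r\le M).
\]
The pairwise distances between $-k,\ 0,\ j_2,\dots,j_M,\ k+k_1$ tend to infinity. Comparing Fourier coefficients in \eqref{eq:division} therefore gives
\[
\beta_r\,t_\infty=e_r^\top\quad(1\le r\le M),\qquad\beta_1'\,t_\infty=e_1^\top.
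\]
The first $M$ equations show that the square matrix $t_\infty(z)$ is invertible almost everywhere. Hence $\beta_1=\beta_1'$. But $\beta_1$ has only nonnegative frequencies, while $\beta_1'$ has only frequencies at most $-k_1<0$. So $\beta_1=0$, which contradicts $\beta_1t_\infty=e_1^\top$.

Thus the assumption of Step 2 fails for all sufficiently large $k$. For such $k$ and all sufficiently small $\eps$, we have $\R_R(W_\eps)>L+3R\eps\ge\R_{R+1}(W_\eps)$.\qed

\end{document}
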